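\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rank}{\mathrm{rank}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Treatment Effects in Gaussian Interactive Fixed Effects Models with Arbitrarily Weak Instruments and Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Callaway and Karami estimate the Average Treatment Effect on the Treated (ATT) under interactive fixed effects by using covariates with time invariant effects as instruments. Shrinking the factors weakens their first stage, yet it leaves their large-sample variance unchanged. This paper asks how close an estimator can come to such a variance in finite samples, simultaneously at all strengths of the instruments and factors. We condition on the covariates and assume Gaussian outcomes with a common, known covariance matrix. With at most $R$ interactive fixed effects, $K\ge R$ such covariates, and $P+1\ge R+1$ pre-treatment periods, the smallest worst-case ratio of mean squared error to the strong-identification variance is
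\[
\max\Big\{(KP)^{R/(2R+1)},\ \sqrt{KP}\,\min(K,P)^{-1/(2R)}\Big\},
\]
up to constants that depend only on $R$. The ratio is of order $\sqrt K$ in short panels and of order $K^{2R/(2R+1)}$ when $P=K$. Reverting to difference in differences when the first stage is insignificant gives a ratio of order at least $\sqrt{KP}$. With one factor, one covariate, and three periods, a closed-form estimator has ratio at most $9/8$.
\end{abstract}

\section{Introduction}

Researchers who doubt the parallel trends assumption often suspect that treated and untreated individuals differ in unobserved traits whose returns change over time. Callaway and Karami (2023), henceforth CK, address this concern with the model
\begin{align}\label{eq:model}
Y_{it}(0)=\xi_i+\lambda_i'F_t+X_i'\beta_t+W_i'\alpha+U_{it}
\end{align}
for untreated potential outcomes. The coefficient on $W_i$ is constant over time, so $W_i$ can serve as an instrument for pre-treatment changes in the outcome. This identifies the ATT from a few periods of data, provided that the factors $F_t$ move before treatment and that $W_i$ predicts the loadings $\lambda_i$. CK list weak instruments first among the practical challenges for their approach. The issue is hard to avoid, because the first stage vanishes in the two-way fixed effects model, where $F_t$ is constant.

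Their estimator has a feature that sets it apart from a typical instrumental variables estimator. When the factors shrink, the first stage and the confounding shrink together, and the large-sample variance of the estimated ATT stays the same. The normal approximation breaks down, but the variance formula gives no sign of it. It is therefore natural to hope that some other estimator delivers this variance at every strength of the first stage.

We determine how far this hope can be realized in a Gaussian version of the model with known covariance. Suppose that there are $R$ factors, $K$ covariates in $W_i$, and $P$ pre-treatment changes in the outcome. Let $V$ be the variance that is attained under strong identification; for $P=R$, it is the variance of the CK estimator. Let $\Lambda_R(K,P)$ be the smallest factor $\Lambda$ such that one estimator has mean squared error at most $\Lambda V$ at all parameter values. Our main result is that, up to constants depending on $R$,
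\begin{align}\label{eq:rate}
\Lambda_R(K,P)\ \asymp\ \bar\Lambda_R(K,P):=\max\left\{(KP)^{\frac{R}{2R+1}},\ \frac{\sqrt{KP}}{\min(K,P)^{\frac1{2R}}}\right\}.
\end{align}

This has three implications. First, for given $K$, $P$, and $R$, weak instruments and weak factors cost only a constant factor, at any sample size. In the leading case of CK, $K=P=R=1$, we show that the factor is at most $9/8$, although their own estimator has infinite mean squared error there. Second, in a short panel the cost grows like $\sqrt K$, whatever estimator is used. Third, when both $K$ and $P$ are large, the number of interactive fixed effects determines the \emph{exponent}. For $P=K$, the cost is of order $K^{2/3}$ with one factor, $K^{4/5}$ with two, and $K^{6/7}$ with three. These are all polynomially smaller than $K$, which is the squared strength at which the first stage begins to reveal a factor. An optimal estimator therefore corrects for factors that no first-stage test can reliably detect.

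The lower bound comes from an example in which the factors form a chain that links the treated group to the post-treatment period. The sign of the ATT can be learned only by following the entire chain. The upper bound rests on an inequality for comparing two models with nearly equal moments. Its proof uses a cancellation in a $2\times2$ determinant, and it requires neither separated singular values nor a known bound on the weights that difference out the factors.

Section 2 sets up the problem and states the main result. Section 3 proves the lower bound and discusses first-stage screening. Section 4 constructs an estimator that attains the bound. Section 5 treats the case with three periods. Supporting proofs are in the Appendix.

\paragraph{Related Literature}\mbox{}

Imbens, Kallus, and Mao (2021), Callaway and Tsyawo (2023), and Brown and Butts (2025) provide other ways to recover the ATT under interactive fixed effects with few periods. The first of these uses regularization to obtain root-$n$ inference when the differencing weights are not unique. These papers give large-sample results under rank conditions, whereas we study risk uniformly over a neighborhood of the points where such conditions fail.

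Our problem reduces to estimating one missing entry of a noisy low-rank matrix. When the factors are sufficiently strong, Yan and Wainwright (2024) obtain instance-optimal inference for this problem, including the constant. The closest lower bounds without strong factors are those of Zhu (2019) and Chernozhukov, Hansen, Liao, and Zhu (2023). They concern absolute error over classes of matrices, while we compare the risk at each matrix with that matrix's own benchmark variance. Hirshberg (2021) and Armstrong, Weidner, and Zeleneev (2022) analyze procedures that tolerate weak factors in large panels. To our knowledge, an exponent that depends on the number of factors has not appeared in this literature. The scale $\sqrt K$ is familiar from work on many weak instruments (Mikusheva and Sun, 2022), and the scale $\sqrt{KP}$ from work on detecting factors (Onatski, Moreira, and Hallin, 2013).

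We borrow several tools. The lower bound uses the information-percolation method of Abbe and Boix-Adser\`a (2020) and Polyanskiy and Wu (2020). The idea of estimating polynomial functionals of a matrix that cannot itself be estimated follows Kong and Valiant (2018). Fitting a model with few components to estimated moments, and obtaining a rate that depends on their number, parallels Heinrich and Kahn (2018) and Wu and Yang (2020) on finite mixtures. The estimator in Section 5 is a modification in the style of Fuller (1977).

\section{Setup and Main Result}

\subsection{Notation and Parameters of Interest}

There are $n$ individuals and $t^*=P+2$ periods. Individuals with $D_i=1$ are treated in period $t^*$ only, and the others are never treated. All probability statements are conditional on the design $\{D_i,X_i,W_i\}_{i=1}^n$. The parameter of interest, $ATT$, is the average of $\E[Y_{it^*}(1)-Y_{it^*}(0)]$ over the treated individuals. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|$ for the operator norm.

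\begin{assumption}[Model]\label{a:model}
Equation \eqref{eq:model} holds with $\E[U_{it}]=0$, $\lambda_i,F_t\in\R^R$, $W_i\in\R^K$, and $K,P\ge R\ge1$. The vector $X_i$ includes an intercept, at least one individual is treated, and $(X_i',W_i')$ has full column rank in the untreated group.
\end{assumption}

\begin{assumption}[Gaussian Outcomes]\label{a:gauss}
The observed vectors $Y_i=(Y_{i1},\ldots,Y_{it^*})'$ are independent and normally distributed with a common, known, positive definite covariance matrix $\Sigma$.
\end{assumption}

Assumption \ref{a:model} leaves the means of the loadings and of the treatment effects unrestricted. Assumption \ref{a:gauss} is a usual idealization in the study of weak instruments (see, for example, Andrews and Armstrong, 2017). It allows any pattern of serial correlation. With diagonal $\Sigma$, it also covers repeated cross sections that have the same design in every period.

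We next reduce the data to one matrix. Let $\Delta\mathbf Y$ be the $n\times(P+1)$ matrix whose column $j=0,\ldots,P$ contains $Y_{i,t^*-j}-Y_{i,t^*-j-1}$. Only column $0$ is affected by the treatment. Orthonormalize these changes with respect to their known covariance, in the order $1,\ldots,P,0$, and write the result as $\Delta\mathbf Y\,\mathbf T$. Let $s_0$ be the standard deviation of change $0$ given the others.

Define $c\in\R^n$ so that $c'y$ is the treated group's mean of $y$ minus its predicted value from a regression of $y$ on $X$ in the untreated group. Let $\mathbf C$ be the $(K+1)\times n$ matrix whose row $0$ is $c'/|c|$. Its other rows are an orthonormal basis for the untreated group's residuals of $W$ on $X$, extended by zeros to the treated group. The rows of $\mathbf C$ are orthonormal and are orthogonal to $X$. Set $\mathbf S=\mathbf C\,\Delta\mathbf Y\,\mathbf T$, and let $e_0$ denote the coordinate vector with index $0$.

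\begin{lemma}\label{l:reduce}
Under Assumptions \ref{a:model} and \ref{a:gauss},
\begin{align}\label{eq:S}
\mathbf S=\begin{pmatrix}S_{00}&\hat b'\\ \hat a&\hat A\end{pmatrix}=M+\tau e_0e_0'+Z,\qquad M=\begin{pmatrix}M_{00}&b'\\ a&A\end{pmatrix},
\end{align}
where $\rank(M)\le R$, $\tau=ATT/(|c|s_0)$, and $Z$ has independent $N(0,1)$ entries. Moreover, there is a submodel, indexed by all such pairs $(M,\tau)$, in which $\mathbf S$ is sufficient.
\end{lemma}

The proof is in the Appendix. In \eqref{eq:S}, the $K\times P$ matrix $A$ is the first stage, $a$ is the reduced form, and $b$ is the pre-trend of the treated group. The entry $S_{00}$ is a generalized least squares version of difference in differences (DID), and $M_{00}$ is its bias.

\begin{assumption}[Spanning]\label{a:span}
$\rank(M)=\rank(A)$.
\end{assumption}

The rank conditions of CK say that the first $R$ columns of $A$ have rank $R$, which implies Assumption \ref{a:span}. Our assumption also allows fewer than $R$ active factors, including the parallel trends case $M=0$. It puts no lower bound on any singular value. We write $\Theta_R$ for the set of pairs $(M,\tau)$ with $\rank(M)=\rank(A)\le R$.

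\subsection{The Cost of Uniformity}

On $\Theta_R$, the equations $a=Af$ and $b=A'\kappa$ have solutions, and $M_{00}=\kappa'Af$. Take the solutions of minimum norm, and set $u=(1,-\kappa')'$ and $v=(1,-f')'$. Then $u'M=0$ and $Mv=0$. The infeasible estimator $u'\mathbf Sv=\tau+u'Zv$ is unbiased and has variance
\begin{align*}
V(M)=|u|^2|v|^2=(1+|\kappa|^2)(1+|f|^2).
\end{align*}

We call $V(M)$ the strong-identification variance, for the following reason. When $P=R$, the CK estimator with two stage least squares weights is $S_{00}-\hat b'(\hat A'\hat A)^{-1}\hat A'\hat a$. Increasing the sample size at fixed parameters corresponds to scaling up $M$. If $\rank(A)=R$, the delta method shows that the estimation error then converges to $u'Zv$. When $P>R$, the same limit is obtained by using the pseudoinverse of the best rank-$R$ approximation to $\hat A$. In that case, $V(M)$ is no larger than the variance of the CK estimator, which uses only the last $R$ pre-treatment changes.

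Notice that $V(M)$ is unchanged when $M$ is multiplied by a nonzero scalar. Define
\begin{align*}
\Lambda_R(K,P)=\inf_{\hat\tau}\ \sup\ \frac{\E[(\hat\tau-\tau)^2]}{V(M)},
\end{align*}
where the infimum is over all estimators based on the individual-level data and the supremum is over all models satisfying Assumptions \ref{a:model} to \ref{a:span}. By Lemma \ref{l:reduce}, it is equivalent to use estimators based on $\mathbf S$ and to take the supremum over $\Theta_R$. In particular, $\Lambda_R(K,P)$ does not depend on $n$, on $\Sigma$, or on the design.

\begin{theorem}\label{t:main}
Under Assumptions \ref{a:model} to \ref{a:span}, there is a constant $C_R$, depending only on $R$, such that for all $K,P\ge R$,
\begin{align*}
\frac{\bar\Lambda_R(K,P)}{12R(R+1)^2}\ \le\ \Lambda_R(K,P)\ \le\ C_R\,\bar\Lambda_R(K,P),
\end{align*}
where $\bar\Lambda_R$ is defined in \eqref{eq:rate}. The lower bound continues to hold if the supremum is restricted to models that satisfy the rank conditions of CK and have $V(M)\le(R+1)^2$.
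\end{theorem}

For $K\ge P$, the first term in \eqref{eq:rate} is the larger one when $K\le P^{1+1/R}$, and the second is larger otherwise. Transposing $\mathbf S$ preserves both the rank restriction and $V(M)$. \emph{We therefore assume $K\ge P$ in the proof.}

\section{Consequences of Weak Interactive Fixed Effects}

\paragraph{A lower bound for all estimators}\mbox{}

We use the following version of the information-percolation bound of Abbe and Boix-Adser\`a (2020) and Polyanskiy and Wu (2020). A short proof is included in the Appendix.

\begin{lemma}\label{l:perc}
Give the vertices of a finite graph independent uniform signs. For each edge $e$, observe $m_e$ times the product of the signs at its endpoints, plus independent $N(0,1)$ noise, where $m_e$ is known. Let $\chi$ be the product of the signs at two given vertices. Then every estimator of $\chi$ has mean squared error at least $1-\pi$. Here $\pi$ is the probability that the two vertices are joined by an open path when edges are open independently with probabilities $1-\exp(-m_e^2)\le m_e^2$.
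\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem \ref{t:main}]
Let $k_0=\lfloor K/R\rfloor$ and $p_0=\lfloor P/R\rfloor$. Choose $R$ disjoint blocks of size $k_0$ among rows $1,\ldots,K$. Choose $R$ disjoint blocks among columns $1,\ldots,P$, where the first has size $p_1\in\{1,p_0\}$ and the others have size $p_0$. For $i\le R$, place row $i$ and column $i$ in the $i$th blocks.

Give all rows and columns, including row $0$ and column $0$, independent uniform signs. Let $x_i$ and $y_i$ be the sign vectors on the $i$th row block and the $i$th column block, scaled to have unit length. Let $x_0=\pm e_0$ and $y_{R+1}=\pm e_0$ carry the signs of row $0$ and column $0$, and let $\chi$ be the product of these two signs. For $s>0$, set
\begin{align*}
M=s\,x_0(y_1-y_{R+1})'+s\sum_{i=1}^Rx_i(y_{i+1}-y_i)',\qquad \tau=s\chi .
\end{align*}
The vectors $x_0+\cdots+x_R$ and $y_1+\cdots+y_{R+1}$ are left and right null vectors of $M$. Each has squared length $R+1$ and has entry $\pm1$ at index $0$. The leading $R\times R$ block of $A$ is triangular with nonzero diagonal. Hence $(M,\tau)\in\Theta_R$, the rank conditions of CK hold for $M$ and for its transpose, and $V(M)\le(R+1)^2$.

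Because $M_{00}=-s\chi$, the entry $S_{00}$ is pure noise. The informative entries of $\mathbf S$ are the edges of a graph with $2R+2$ layers,
\begin{align*}
\text{row }0,\ \ \text{column block }1,\ \ \text{row block }1,\ \ \ldots,\ \ \text{column block }R,\ \ \text{row block }R,\ \ \text{column }0 .
\end{align*}
Consecutive layers of sizes $n_j$ and $n_{j+1}$ are completely connected by edges with $m_e^2=s^2/(n_jn_{j+1})$. This is the setting of Lemma \ref{l:perc}.

Consider self-avoiding paths with $d$ edges between two layers of size one. There are at most $2^d$ possible sequences of layers. For a given sequence, let $n_*$ be the product of the layer sizes at the $d-1$ interior vertices. There are at most $n_*$ paths with this sequence, and each is open with probability at most $s^{2d}/n_*^2$. The sequence therefore contributes at most $s^{2d}/n_*$ to $\pi$.

First, take $p_1=p_0$ and $s^2=\frac14(k_0p_0)^{R/(2R+1)}$. A path from row $0$ to column $0$ has $d=2R+1+2j$ and $n_*=(k_0p_0)^{R+j}$ for some $j\ge0$. Since $4s^4\le k_0p_0/4$,
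\begin{align*}
\pi\le\frac{(2s^2)^{2R+1}}{(k_0p_0)^R}\sum_{j\ge0}\Big(\frac{4s^4}{k_0p_0}\Big)^j\le\frac16 .
\end{align*}
Second, take $p_1=1$ and $s^2=\frac14k_0^{1/2}p_0^{(R-1)/(2R)}$. Every path from row $0$ passes through the single column in the first block. From there to column $0$, it has $d=2R+2j$ and $n_*=k_0^{R+j}p_0^{R+j-1}$. Thus
\begin{align*}
\pi\le\frac{(2s^2)^{2R}}{k_0^Rp_0^{R-1}}\sum_{j\ge0}\Big(\frac{4s^4}{k_0p_0}\Big)^j\le\frac13 .
\end{align*}
In both designs, the mean squared error for $\tau$, averaged over the signs, is at least $2s^2/3$. Since $k_0\ge K/(2R)$ and $p_0\ge P/(2R)$, one of the designs has $s^2\ge\bar\Lambda_R(K,P)/(8R)$. Dividing by $(R+1)^2$ gives the result.
\end{proof}

In this example, the pre-trend $b$ and the reduced form $a$ can both be highly significant. The researcher can then see that DID is suspect but cannot tell the direction of its bias. Each additional factor adds two links to the chain, which allows the links to be stronger without revealing $\chi$.

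\paragraph{Screening on the first stage}\mbox{}

A natural response to weak factors is to inspect the first stage, using an $F$ statistic or its largest singular value, and to report DID if nothing is found. The next result applies to all such rules, whatever they do when the first stage is significant.

\begin{proposition}\label{p:screen}
Under Assumptions \ref{a:model} to \ref{a:span}, consider a test that depends only on $\hat A$ and rejects with probability at most $1/2$ when $A=0$. If $\hat\tau=S_{00}$ whenever the test accepts, then $\sup_{\Theta_1}\E[(\hat\tau-\tau)^2]/V(M)\ge\sqrt{KP}/32$.
\end{proposition}

\begin{proof}
Let $x\in\R^K$ and $y\in\R^P$ be independent uniform sign vectors scaled to unit length. Set $A=sxy'$, $\kappa=x$, and $f=y$, with $s^2=\sqrt{KP}/2$. Then $V(M)=4$ and $M_{00}=s$. Let $(\tilde x,\tilde y)$ be an independent copy of $(x,y)$. The likelihood ratio of the mixture distribution of $\hat A$ relative to $A=0$ has second moment
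\begin{align*}
\E\exp\{s^2(x'\tilde x)(y'\tilde y)\}\le\E\exp\{s^4(y'\tilde y)^2/(2K)\}\le\{1-s^4/(KP)\}^{-1/2}<5/4,
\end{align*}
where we used that signs are sub-Gaussian. The total variation distance is thus below $1/4$, so for some $(x,y)$ the test accepts with probability at least $1/4$. Since $S_{00}$ is independent of $\hat A$ and has bias $s$, the mean squared error at that point is at least $s^2/4$.
\end{proof}

By Theorem \ref{t:main}, screening loses a power of $\min(K,P)$ relative to the best estimator.

\section{Estimation}

This section proves the upper bound. Throughout, $C$ denotes constants that depend only on $R$. We begin with an informal example.

\begin{example}
Suppose that $R=1$ and $M_{00}\ne0$. Then $M_{00}=|a|^2|b|^2/(a'Ab)$. If $K=P$ and $\|A\|$, $|a|$, and $|b|$ are all of order $s$, the denominator is of order $s^3$. Its unbiased estimate $\hat a'\hat A\hat b$ has noise of order $K$ for $s\le\sqrt K$. The bias of DID thus becomes estimable at $s\approx K^{1/3}$, well before the factor is visible in $\hat A$ at $s\approx K^{1/2}$.
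\end{example}

\subsection{Comparing Models with Similar Moments}

For general $R$, we work in the coordinates of a singular value decomposition. Call $\vartheta=(\sigma,k,g)\in[0,\infty)^R\times\R^R\times\R^R$ a \emph{system}. Its target and its $6R$ moments are
\begin{align*}
\phi(\vartheta)=\sum_i\sigma_ik_ig_i,\qquad
\mu(\vartheta)=\Big(\sum_i\sigma_i^{2j+2}g_i^2,\ \sum_i\sigma_i^{2j+3}k_ig_i,\ \sum_i\sigma_i^{2j+2}k_i^2\Big)_{j=0}^{2R-1}.
\end{align*}
Set
\begin{align*}
\rho=\sqrt{KP},\qquad\varepsilon=P^{-1/2},\qquad\omega=\sqrt{P/\rho},\qquad\eta=\max\{\varepsilon^{1/(2R)},(\varepsilon\omega)^{1/(2R+1)}\}.
\end{align*}
Then $\varepsilon,\omega,\eta\le1$ and $\rho\eta^2=\bar\Lambda_R(K,P)$. We measure the size of a system by $L(\vartheta)=\bar k\,\bar g$, where
\begin{align*}
\bar k=\max\{|k|,\ (|\sigma|_\infty+\omega)^{-1}\},\qquad\bar g=\max\{|g|,\ 1\}.
\end{align*}

\begin{lemma}\label{l:compare}
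Let $\gamma=1/(4R+2)$. There is an $m\ge2$, depending only on $R$, with the following property. Suppose that $z\ge1$, that two systems $\vartheta_+$ and $\vartheta_-$ have all of their $\sigma_i$ at most $z$, and that $|\mu(\vartheta_+)-\mu(\vartheta_-)|_\infty\le2z\varepsilon$. If $L_{\max}$ and $L_{\min}$ are the larger and the smaller of their sizes, then
\begin{align*}
|\phi(\vartheta_+)-\phi(\vartheta_-)|\le Cz^m\eta\,L_{\max}^{1-\gamma}L_{\min}^{\gamma}.
\end{align*}
\end{lemma}

\begin{proof}
Write $\Delta=\phi(\vartheta_+)-\phi(\vartheta_-)$, $L=L_{\max}$, $h=(L_{\max}/L_{\min})^{1/2}$, and $\delta=\eta h^{-2\gamma}\le1$. We need to show that $|\Delta|\le Cz^mL\delta$. By the definition of $\eta$,
\begin{align}\label{eq:eps}
\varepsilon\le h\delta^{2R},\qquad\varepsilon\omega\le h\delta^{2R+1}.
\end{align}
For the smaller system, multiply both $\bar k$ and $\bar g$ by $h$. The resulting bounds satisfy $\bar k_+\bar g_+=\bar k_-\bar g_-=L$. Label the systems so that $q:=\bar k_+/\bar k_-=\bar g_-/\bar g_+\ge1$. Then $\bar k_-\bar g_+=L/q$ and $\bar k_+\bar g_-=Lq$.

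Pool the $2R$ components, and let $s$ be the largest $\sigma_i$. One of $\bar k_-$ and $\bar g_+$ has been multiplied by $h$, so $\bar k_-\bar g_+\ge h/(s+\omega)$. Also, $\bar g_-\ge h$ and $\bar k_+\ge h/(2z)$, because each is the larger of its pair. It follows that
\begin{align}\label{eq:sizes}
q\le L(s+\omega)/h,\qquad\bar k_-\le L/h,\qquad\bar g_+\le2zL/h,\qquad h\le2zL .
\end{align}
Below, $\sum_+$ and $\sum_-$ are sums over the two systems, and $\sum\pm$ is their difference.

\medskip\noindent\emph{Case 1: at least $R$ of the $\sigma_i$ exceed $q\delta$.} Define $\mathcal D(x)=\prod_{i=1}^{2R}(\sigma_i^2+x)$ and
\begin{align*}
\Psi_g(x)=\sum\pm\frac{\sigma_i^2g_i^2}{\sigma_i^2+x},\qquad
\Psi_\times(x)=\sum\pm\frac{\sigma_i^3k_ig_i}{\sigma_i^2+x},\qquad
\Psi_k(x)=\sum\pm\frac{\sigma_i^2k_i^2}{\sigma_i^2+x}.
\end{align*}
In the expansion of $\Psi_\times^2+x\Psi_g\Psi_k$, the terms that involve component $i$ twice add up to $\sigma_i^4k_i^2g_i^2/(\sigma_i^2+x)$. The squared denominators cancel, and so
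\begin{align*}
\mathcal N(x):=\{\Psi_\times(x)^2+x\Psi_g(x)\Psi_k(x)\}\,\mathcal D(x)
\end{align*}
is a polynomial.

We claim that $\mathcal N$ is small. Since $\mathcal D(-\sigma_i^2)=0$, the ratio $\mathcal D(x)/(\sigma_i^2+x)$ is the value at $y=\sigma_i^2$ of $\{\mathcal D(x)-\mathcal D(-y)\}/(x+y)$. This is a polynomial in $(x,y)$ of degree $2R-1$ with coefficients bounded by $Cz^{4R}$. Hence the coefficients of $\Psi_g\mathcal D$, $\Psi_\times\mathcal D$, and $\Psi_k\mathcal D$ are linear combinations of the entries of $\mu(\vartheta_+)-\mu(\vartheta_-)$ and are bounded by $Cz^{4R+1}\varepsilon$. On the complex circle $|x|=2z^2$ we have $|\mathcal D(x)|\ge1$. Thus $|\mathcal N(x)|\le Cz^{2m}\varepsilon^2$ on that circle, for some $m\ge2$ depending only on $R$. By the maximum principle, the same bound holds on $[0,1]$.

Now take $x=(\delta/q)^2$. Because $\sigma x/(\sigma^2+x)\le\sqrt x/2$, we have $|\Delta-\Psi_\times(x)|\le L\delta$. Next, $|\Psi_g(x)|\le\bar g_-^2$ and $|\Psi_k(x)|\le\bar k_+^2$, which gives $|x\Psi_g\Psi_k|\le L^2\delta^2$. The hypothesis of this case gives
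\begin{align*}
\mathcal D(x)^{1/2}\ge s\,(q\delta)^{R-1}(\delta/q)^R=s\,\delta^{2R-1}/q .
\end{align*}
Combining these bounds with $s\ge\delta$, \eqref{eq:sizes}, and \eqref{eq:eps},
\begin{align*}
|\Delta|\le2L\delta+\frac{Cz^m\varepsilon q}{s\,\delta^{2R-1}}\le2L\delta+Cz^mL\,\frac{\varepsilon(1+\omega/\delta)}{h\,\delta^{2R-1}}\le Cz^mL\delta .
\end{align*}

\medskip\noindent\emph{Case 2: at most $R-1$ of the $\sigma_i$ exceed $q\delta$.} Let $p(y)=\prod_{j:\sigma_j>q\delta}(1-y/\sigma_j^2)$ and $p_i=p(\sigma_i^2)$. Then $0\le p_i\le1$, and $p_i=0$ if $\sigma_i>q\delta$. The absolute values of the coefficients of $p$ sum to at most $(2/\delta^2)^{R-1}$. Set $e=2z\varepsilon(2/\delta^2)^{R-1}$, so that $e\le Czh\delta^2$ by \eqref{eq:eps}. Since the moments are close and $p(0)=1$,
\begin{align*}
\textstyle\sum_+\sigma_i^2k_i^2p_i&\le\textstyle\sum_-\sigma_i^2k_i^2p_i+e\le(q\delta\bar k_-)^2+e,\\
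\textstyle\sum_-\sigma_i^2g_i^2p_i&\le\textstyle\sum_+\sigma_i^2g_i^2p_i+e\le(q\delta\bar g_+)^2+e,\\
\big|\Delta-\textstyle\sum\pm\,\sigma_ik_ig_ip_i\big|&\le e .
\end{align*}
The Cauchy--Schwarz inequality and \eqref{eq:sizes} now give
\begin{align*}
|\Delta|\le e+\bar g_+(q\delta\bar k_-+\sqrt e)+\bar k_-(q\delta\bar g_++\sqrt e)\le e+2L\delta+3zL\sqrt e/h\le Cz^2L\delta .
\end{align*}
This completes the proof.
\end{proof}

The cancellation in Case 1 is the source of the exponent in Theorem \ref{t:main}. A bound on $\Psi_\times$ alone would involve dividing by $\mathcal D(x)$. Using all three families of moments replaces $\mathcal D(x)$ by its square root.

\subsection{The Estimator}

Let $\ell=4R+2$. Draw independent standard Gaussian matrices $Z_0,\ldots,Z_{\ell-1}$ with average $\bar Z$, and form $\mathbf S^{(j)}=\mathbf S+\sqrt\ell\,(Z_j-\bar Z)$. These $\ell$ copies are independent, have the same mean as $\mathbf S$, and have independent entries of variance $\ell$. Write $N=(a,A)$, so that $Nv=0$, and let $\hat N^{(j)}$ and $\hat b^{(j)}$ be the corresponding blocks of copy $j$. The estimator has three steps.

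\medskip\noindent\emph{Step 1: a pilot that removes strong factors.} Let $\hat\Gamma=\hat N^{(0)\prime}\hat N^{(0)}-\ell KI$ and
\begin{align*}
\Omega=\hat\Gamma+\big(\rho+\max\{0,-\lambda_{\min}(\hat\Gamma)\}\big)I .
\end{align*}
Let $\hat v=(1,-\hat f')'$ minimize $x'\Omega x$ subject to $x_0=1$, and let $H$ be the inverse of the lower right $P\times P$ block of $\Omega$. Define two observable scales,
\begin{align*}
\nu=(\hat v'\Omega\hat v/\rho)^{1/2},\qquad w=|H^{1/2}\hat b^{(0)}|+\omega,
\end{align*}
and the rescaled unknowns
\begin{align*}
B=AH^{1/2},\qquad k^*=\kappa/w,\qquad g^*=H^{-1/2}(f-\hat f)/(\nu\sqrt\rho).
\end{align*}
The matrix $B$ has rank at most $R$. Let $\vartheta^*$ be the system formed by its $R$ largest singular values and by the coordinates of $k^*$ and $g^*$ along the corresponding left and right singular vectors. The bias that the pilot leaves behind is
\begin{align}\label{eq:bias}
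M_{00}-b'\hat f=\kappa'A(f-\hat f)=\sqrt\rho\,\nu w\,\phi(\vartheta^*).
\end{align}

\medskip\noindent\emph{Step 2: unbiased moments.} Put $r=Bg^*=N\hat v/(\nu\sqrt\rho)$ and $d=B'k^*=H^{1/2}b/w$. The entries of $\mu(\vartheta^*)$ are
\begin{align*}
r'(BB')^jr,\qquad d'(B'B)^jB'r,\qquad d'(B'B)^jd,\qquad j=0,\ldots,2R-1 .
\end{align*}
Given copy $0$, each of $r$, $B$, and $d$ is a known linear function of $(N,b)$. Each moment is a product of at most $4R+1$ such terms. Estimate the terms from distinct copies among $1,\ldots,4R+1$, and call the resulting vector of products $\hat\mu$.

\medskip\noindent\emph{Step 3: a penalized fit.} For each system, define
\begin{align*}
z(\vartheta)=\max\{1,\ |\sigma|_\infty,\ |\mu(\vartheta)-\hat\mu|_\infty/\varepsilon\}.
\end{align*}
Choose $\hat\vartheta$ so that $z(\vartheta)^{m/\gamma}L(\vartheta)$ is at most twice its infimum. The criterion is continuous and at least $1/2$, so the choice can be made measurably from a countable dense set. The estimator is
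\begin{align}\label{eq:est}
\hat\tau=S_{00}^{(1)}-\hat b^{(1)\prime}\hat f-\sqrt\rho\,\nu w\,\phi(\hat\vartheta).
\end{align}

The next lemma summarizes the first two steps. Its proof is in the Appendix.

\begin{lemma}\label{l:pilot}
For each $(M,\tau)\in\Theta_R$, there is a random variable $\psi\ge1$ such that
\begin{align*}
|\hat v|^2\le3\psi|v|^2,\qquad\nu w\,L(\vartheta^*)\le4\psi\,|u||v| .
\end{align*}
For every $p\ge1$, $\E[\psi^p]$ and $\E[z(\vartheta^*)^p]$ are bounded by constants that depend only on $p$ and $R$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{t:main}]
Write $z^*,L^*$ and $\hat z,\hat L$ for the values of $z$ and $L$ at $\vartheta^*$ and $\hat\vartheta$. Step 3 gives $\hat z^{m/\gamma}\hat L\le2(z^*)^{m/\gamma}L^*$. Apply Lemma \ref{l:compare} with $z=\max(z^*,\hat z)$. If $\hat z\le z^*$, we use that $L_{\max}\le2(z^*)^{m/\gamma}L^*$. If $\hat z>z^*$, we use that $L_{\max}\le2L^*$ and that $\hat z^mL_{\min}^\gamma\le\hat z^m\hat L^\gamma\le(z^*)^m(2L^*)^\gamma$. In either case,
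\begin{align*}
|\phi(\hat\vartheta)-\phi(\vartheta^*)|\le C\eta\,(z^*)^{m+m/\gamma}L^* .
\end{align*}
Given copy $0$, the statistic $S_{00}^{(1)}-\hat b^{(1)\prime}\hat f$ has mean $\tau+M_{00}-b'\hat f$ and variance $\ell|\hat v|^2$. By \eqref{eq:bias}, \eqref{eq:est}, and Lemma \ref{l:pilot},
\begin{align*}
\E[(\hat\tau-\tau)^2]\le C|v|^2\,\E[\psi]+C\rho\eta^2|u|^2|v|^2\,\E\big[\psi^2(z^*)^{2m+2m/\gamma}\big]\le C\,\bar\Lambda_R(K,P)\,V(M).
\end{align*}
This is the claimed bound.
\end{proof}

\begin{remark}
Averaging over $Z_0,\ldots,Z_{\ell-1}$ removes the randomization and does not increase the risk. The estimator uses the upper bound $R$ on the number of factors, but it uses no information about their strength or about $|\kappa|$ and $|f|$. Step 3 is an optimization in $3R$ variables, however large $K$ and $P$ are. We have designed the estimator to attain the rate and have not tried to make $C_R$ small.
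\end{remark}

\section{The Leading Case with Three Periods}

When $K=P=R=1$, the CK estimator is $S_{00}-\hat a\hat b/\hat A$. Its mean squared error is infinite at every parameter value. A small change to the denominator, which has no first-order effect under strong identification, comes close to the benchmark everywhere.

\begin{theorem}\label{t:one}
Under Assumptions \ref{a:model} to \ref{a:span} with $K=P=R=1$, the estimator
\begin{align*}
\hat\tau=S_{00}-\frac{\hat a\,\hat b\,\hat A}{\hat A^2+2}
\end{align*}
satisfies $\E[(\hat\tau-\tau)^2]\le\frac98V(M)$ for all $(M,\tau)\in\Theta_1$. Consequently, $1\le\Lambda_1(1,1)\le9/8$.
\end{theorem}

The proof is in the Appendix. Here $\hat A^2$ is the first-stage $F$ statistic, computed with the known variance. The estimator therefore multiplies the CK correction to $S_{00}$ by $F/(F+2)$. Its root mean squared error never exceeds the large-sample standard deviation by more than $6.1$ percent.

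\section{Conclusion}

In a Gaussian model with known covariance, we have determined the cost of making the variance guarantee of Callaway and Karami uniform over weak instruments and weak factors, up to constants that depend on the number of factors. The cost is at most $9/8$ in their leading case, and it grows like the square root of the number of covariates in short panels. With many covariates and many periods, it is a power of the dimensions whose exponent rises with each interactive fixed effect. In that regime, screening on the first stage discards information that an optimal estimator uses.

These results concern point estimation in one post-treatment period. We have not treated confidence intervals, an estimated or heterogeneous covariance matrix, or a number of factors that grows with $K$ and $P$.

\appendix
\section{Additional Proofs}

\begin{proof}[Proof of Lemma \ref{l:reduce}]
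Differencing removes $\xi_i$ and $W_i'\alpha$, and multiplying by $\mathbf C$ removes $X_i'\beta_t$. The mean of the interactive term has rank at most $R$ and gives $M$. Treatment effects enter only the treated rows of column $0$. Rows $1,\ldots,K$ of $\mathbf C$ vanish on those rows, while $c$ averages over them. The treatment effects therefore contribute $\tau e_0e_0'$. The noise is standard Gaussian because $\mathbf C$ has orthonormal rows and $\mathbf T$ standardizes the columns.

For the second claim, let $U_i\sim N(0,\Sigma)$. Choose nonrandom loadings and factors that contribute $\mathbf C'M$ to $\Delta\mathbf Y\,\mathbf T$. In the untreated group, $c_i$ is a linear function of $X_i$. We can therefore choose $\beta_{t^*}$ and nonrandom individual treatment effects that together add $\tau c/|c|$ to column $0$. Set the other $\beta_t$ and $\alpha$ to zero. Then $\E[\Delta\mathbf Y]\,\mathbf T=\mathbf C'(M+\tau e_0e_0')$. Finally, choose $\xi_i$ so that $\mathbf 1'\Sigma^{-1}Y_i$ has mean zero. The data are equivalent to $\mathbf S$, $(I-\mathbf C'\mathbf C)\Delta\mathbf Y$, and $\{\mathbf 1'\Sigma^{-1}Y_i\}_i$. The last two are independent of $\mathbf S$, and their distribution does not depend on $(M,\tau)$.
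\end{proof}

\begin{proof}[Proof of Lemma \ref{l:perc}]
We replace the Gaussian observations one at a time. The new observation on edge $e$ reveals the product $\chi_e$ of its endpoint signs with probability $1-\exp(-m_e^2)$, and otherwise reveals nothing.

Let $O$ denote the current observations on all other edges, and write $\E[\chi\mid O,\chi_e]=c_0(O)+c_1(O)\chi_e$. For either kind of observation $O_e$ on edge $e$, the minimum mean squared error for $\chi$ is
\begin{align*}
\E\,\Var(\chi\mid O,\chi_e)+\E\big[c_1(O)^2\,\Var(\chi_e\mid O,O_e)\big].
\end{align*}
Let $p_\pm$ be the $N(\pm m_e,1)$ densities, and let $\bar p$ be their mixture under the distribution of $\chi_e$ given $O$. For the Gaussian observation, the Cauchy--Schwarz inequality gives
\begin{align*}
\E[\Var(\chi_e\mid O,O_e)\mid O]=\Var(\chi_e\mid O)\int\frac{p_+p_-}{\bar p}\ge\Var(\chi_e\mid O)\Big(\int\sqrt{p_+p_-}\Big)^2 .
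\end{align*}
The right side equals $\exp(-m_e^2)\Var(\chi_e\mid O)$, which is the value for the new observation. Hence no replacement increases the minimum mean squared error.

After all replacements, suppose that the revealed edges do not connect the two vertices. Flipping all signs in the component of one vertex preserves the observations and reverses $\chi$. On this event, $\chi$ has conditional variance one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:pilot}]
We use two standard facts. First, if $G$ is a $K\times j$ standard Gaussian matrix and $y\ge0$, then with probability at least $1-2\exp(-y^2)$,
\begin{align*}
\|G'G-KI\|\le C\{\sqrt K(\sqrt j+y)+(\sqrt j+y)^2\}
\end{align*}
for an absolute constant $C$ (Vershynin, 2018, Theorem 4.6.1). Second, the $L^p$ norm of a polynomial in Gaussian variables is at most its $L^2$ norm times a constant that depends only on $p$ and the degree (Janson, 1997, Theorem 5.10).

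\medskip\noindent\emph{The pilot.} Let $E=\hat N^{(0)}-N$, and let $\Pi$ be the projection onto the column space of $N$, which has dimension at most $R$. Define
\begin{align*}
\zeta=2\|\Pi E\|^2+\|E'E-\ell KI\|,\qquad\psi=\max\{1,\ \zeta/\rho,\ |\hat b^{(0)}-b|^2/P\}.
\end{align*}
The quantity $\|\Pi E\|^2/\ell$ is bounded by a chi-squared variable with at most $R(P+1)$ degrees of freedom, and $P\le\rho$. Together with the first fact, this bounds every moment of $\psi$.

For every $x$, we have $|2x'N'Ex|\le\frac12|Nx|^2+2|\Pi Ex|^2$. Therefore
\begin{align*}
\big|x'\hat\Gamma x-|Nx|^2\big|\le\tfrac12|Nx|^2+\zeta|x|^2 ,
\end{align*}
and in particular $\lambda_{\min}(\hat\Gamma)\ge-\zeta$. Using $\Omega\succeq\rho I$, $\Omega\succeq\hat\Gamma+\rho I$, and $Nv=0$, we obtain
\begin{align}\label{eq:Omega}
|Nx|^2\le2x'\Omega x+2(\zeta-\rho)|x|^2\le2\psi\,x'\Omega x,\qquad v'\Omega v\le3\psi\rho|v|^2 .
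\end{align}
By the definition of $\hat v$, we have $v'\Omega v=\hat v'\Omega\hat v+(f-\hat f)'H^{-1}(f-\hat f)$. It follows that
\begin{align*}
|\hat v|\le\nu\le\sqrt{3\psi}\,|v|,\qquad\nu|g^*|\le\sqrt{3\psi}\,|v| .
\end{align*}
The first part of \eqref{eq:Omega} gives $\|B\|^2\le2\psi$ and $|r|^2\le2\psi$. Since $\|H\|\le1/\rho$, we have $|H^{1/2}(\hat b^{(0)}-b)|\le\sqrt\psi\,\omega$. Consequently, $|d|\le\sqrt\psi$ and
\begin{align*}
w\le|B'\kappa|+2\sqrt\psi\,\omega\le2\sqrt\psi\,(\|B\|+\omega)|u| .
\end{align*}
For the system $\vartheta^*$, these bounds give $w\bar k\le2\sqrt\psi\,|u|$ and $\nu\bar g\le\sqrt{3\psi}\,|v|$. This proves the two displayed claims of the lemma.

\medskip\noindent\emph{The moments.} Condition on copy $0$. Call a random matrix $G$ with at most $P+1$ rows and at most $P+1$ columns \emph{$Q$-regular} if $\|\E G\|^2\le Q$ and $\Var(x'Gy)\le Q/P$ for all unit vectors $x$ and $y$. Summing over coordinates shows that such a matrix satisfies $\E|Gy|^2\le3Q$. Transposes and submatrices remain $Q$-regular. If $G_1$ and $G_2$ are independent and regular with constants $Q_1$ and $Q_2$, then conditioning on $G_2$ gives
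\begin{align*}
\Var(x'G_1G_2y)\le3Q_1Q_2/P+Q_1Q_2/P .
\end{align*}
Thus $G_1G_2$ is $4Q_1Q_2$-regular.

Write $(r,B)=NJ$, where the known matrix $J$ satisfies $\|J\|^2\le2/\rho$. Note that $\|NJ\|^2\le4\psi$. For distinct copies $i,j\ge1$, the matrix $G=(\hat N^{(i)}J)'\hat N^{(j)}J$ has mean $(NJ)'NJ$, and
\begin{align*}
\Var(x'Gy)=\ell|NJx|^2|Jy|^2+\ell|NJy|^2|Jx|^2+\ell^2K|Jx|^2|Jy|^2\le C\Big(\frac\psi\rho+\frac K{\rho^2}\Big)\le\frac{C\psi}P .
\end{align*}
Hence $G$ is $C\psi^2$-regular. Its blocks are the estimates of $r'r$, $B'r$, and $B'B$. The estimate $H^{1/2}\hat b^{(j)}/w$ of $d$ is $C\psi$-regular, because its variance in any unit direction is at most $\ell/(\rho w^2)\le\ell/P$.

Each entry of $\hat\mu$ is a product of at most $2R+1$ independent matrices of these kinds. It is therefore conditionally unbiased, with conditional variance at most $C\psi^{4R+2}\varepsilon^2$. It is also a polynomial of degree at most $4R+1$ in Gaussian variables. The second fact, the bound $\|B\|^2\le2\psi$, and the moment bounds for $\psi$ now bound every moment of $z(\vartheta^*)$.
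\end{proof}

\begin{proof}[Proof of Theorem \ref{t:one}]
The bound $\Lambda_1(1,1)\ge1$ follows from the normal location problem at $M=0$. For the upper bound, let $\delta=\hat A/(\hat A^2+2)$. The four entries of $Z$ are independent, so
\begin{align*}
\E[(\hat\tau-\tau)^2]=1+\E[\delta^2]+(\kappa^2+f^2)A^2\E[\delta^2]+\kappa^2f^2A^2\E[(A\delta-1)^2].
\end{align*}
Since $\delta^2\le1/8$, it suffices to show that $A^2\E[\delta^2]\le9/8$ and $A^2\E[(A\delta-1)^2]\le1$.

Let $\chi_j^2$ denote a chi-squared variable with $j$ degrees of freedom, and set
\begin{align*}
I_j=\E\Big[\frac1{\chi_j^2+2}\Big],\qquad d_j=\E\Big[\frac{\chi_j^2}{(\chi_j^2+2)^2}\Big].
\end{align*}
The identities $\E[\chi_j^2h(\chi_j^2)]=j\E[h(\chi_{j+2}^2)]$ and $\E[(\chi_j^2-j)h(\chi_j^2)]=2\E[\chi_j^2h'(\chi_j^2)]$ give
\begin{align}\label{eq:rec}
jI_{j+2}=1-2I_j,\qquad 2d_j=(j+2)I_j-1 .
\end{align}
Let $\mathcal J$ be Poisson with mean $\theta=A^2/2$. The Poisson representation of the noncentral chi-squared distribution gives $\E[\delta^2]=\E[d_{2\mathcal J+1}]$ and $\E[\delta]=A\,\E[I_{2\mathcal J+3}]$. We also use $A^2\E[h(\mathcal J)]=\E[2\mathcal Jh(\mathcal J-1)]$.

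For $j\ge3$, Jensen's inequality gives $I_{j-2}\ge1/j$. By \eqref{eq:rec}, $I_j\le1/j$ and $d_j\le1/j$. We also have $d_j\le1/8$ for all $j$. Thus $2jd_{2j-1}\le10/9$ for all $j\ge1$, and $A^2\E[\delta^2]=\E[2\mathcal Jd_{2\mathcal J-1}]\le10/9$.

Next, $A^2\E[(A\delta-1)^2]=A^2+A^4\E[d_{2\mathcal J+1}-2I_{2\mathcal J+3}]=\E[r_{\mathcal J}]$, where $r_0=0$, $r_1=2$, and, for $j\ge2$,
\begin{align*}
r_j&=2j+4j(j-1)(d_{2j-3}-2I_{2j-1})\\
&=j(2j^2-5j+5)-j(j-1)(4j^2-8j+11)I_{2j-1}.
\end{align*}
Starting from $I_1=\frac12\sqrt\pi\,\exp(1)\,\mathrm{erfc}(1)\approx0.37893608$, equation \eqref{eq:rec} gives
\begin{align*}
r_2\in(0.67,0.68),\quad r_3\in(0.27,0.28),\quad r_4\in(0.28,0.29),\quad r_5\in(0.38,0.39).
\end{align*}
It also gives the recursion
\begin{align*}
r_{j+1}=\frac{(j+1)\{8j^3-40j^2+54j+22-(8j^2+14)r_j\}}{(2j-1)(j-1)(4j^2-8j+11)} .
\end{align*}
Suppose that $j\ge5$ and $0\le r_j\le1$. The expression in braces is at least $8j^3-48j^2+54j+8>0$. The denominator exceeds the numerator by at least $4j^3+36j^2-117j-11>0$. By induction, $0\le r_j\le1$ for all $j\ge2$. Therefore
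\begin{align*}
\exp(\theta)\,(\E[r_{\mathcal J}]-1)=\sum_{j\ge0}(r_j-1)\frac{\theta^j}{j!}\le-1+\theta-0.15\,\theta^2-0.11\,\theta^3 .
\end{align*}
The right side is negative for $\theta\le1$. For $\theta\ge1$, it is at most $-1+\theta-\theta^2/4\le0$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{ab} Abbe, E. and E. Boix-Adser\`a (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Annals of Applied Probability} 30.

\bibitem{aa} Andrews, I. and T. Armstrong (2017). Unbiased instrumental variables estimation under known first-stage sign. \emph{Quantitative Economics} 8.

\bibitem{awz} Armstrong, T., M. Weidner, and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

\bibitem{bb} Brown, N. and K. Butts (2025). Dynamic treatment effect estimation with interactive fixed effects and short panels. \emph{Journal of Econometrics}.

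\bibitem{ck} Callaway, B. and S. Karami (2023). Treatment effects in interactive fixed effects models with a small number of time periods. \emph{Journal of Econometrics} 233. arXiv:2006.15780.

\bibitem{ct} Callaway, B. and E. Tsyawo (2023). Treatment effects in staggered adoption designs with non-parallel trends. arXiv:2308.02899.

\bibitem{chlz} Chernozhukov, V., C. Hansen, Y. Liao, and Y. Zhu (2023). Inference for low-rank models. \emph{Annals of Statistics} 51.

\bibitem{f} Fuller, W. (1977). Some properties of a modification of the limited information estimator. \emph{Econometrica} 45.

\bibitem{hk} Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46.

\bibitem{h} Hirshberg, D. (2021). Least squares with error in variables. arXiv:2104.08931.

\bibitem{ikm} Imbens, G., N. Kallus, and X. Mao (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions: From two-way fixed effects to factor models. arXiv:2108.03849.

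\bibitem{j} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem{kv} Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

\bibitem{ms} Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89.

\bibitem{omh} Onatski, A., M. Moreira, and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics} 41.

\bibitem{pw} Polyanskiy, Y. and Y. Wu (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Mathematical Statistics and Learning} 2.

\bibitem{v} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem{wy} Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48.

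\bibitem{yw} Yan, Y. and M. Wainwright (2024). Entrywise inference for missing panel data: A simple and instance-optimal approach. arXiv:2401.13665.

\bibitem{z} Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

\end{thebibliography}

\end{document}
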